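\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}

\begin{document}
\title{The Entropies of Weighted i.i.d.\ Sums Determine a Log-concave Law on the Line,
but Not in Dimension Six}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Settling a conjecture of Karlin and Rinott (1981), Yu (2008) showed that the entropy of a weighted sum of
i.i.d.\ log-concave random variables is a Schur convex function of the weights. We ask whether this function
of the weights determines the log-concave law it came from. On the line it does, up to translation and
reflection, and so does its R\'enyi analogue of any order in $(0,\infty]$ other than 2
(Corollary \ref{coro}). In dimensions six and higher it need not, even up to affine maps and even if all
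orders are known at once (Theorem \ref{six}).

If a random vector $X$ has density $f$, put $G_\alpha(X)=\int f^\alpha$ for $0<\alpha<\infty$ and
$G_\infty(X)=\operatorname{ess\,sup} f$. The $\alpha$-entropy is
$$H_\alpha(X)=\frac{\log G_\alpha(X)}{1-\alpha}\quad(\alpha\neq 1,\infty),\qquad
H_1(X)=-\int f\log f,$$
and $H_\infty(X)=-\log G_\infty(X)$. We also write $G_\alpha(f)$ and $H_\alpha(f)$. Throughout,
$X_1,X_2,\ldots$ are independent copies of $X$, and likewise for other letters. We say that $X$ and $Y$ have
the same {\it $\alpha$-profile} if
\begin{equation}
\label{profile}
H_\alpha\Big(\sum_{i=1}^n a_iX_i\Big)=H_\alpha\Big(\sum_{i=1}^n a_iY_i\Big)
\quad\text{for all } n\geq 1,\ a_1,\ldots,a_n>0,
\end{equation}
both sides being finite. By scaling, it is enough to consider weights that sum to one. The $k$th cumulant of
a real random variable $X$ is denoted by $\kappa_k(X)$.

\begin{theorem}
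\label{main}
Let $0<\alpha\leq\infty$, and let $X$ and $Y$ be real random variables with densities and with the same
$\alpha$-profile. If all moments of $X$ are finite, then so are those of $Y$, and $\kappa_k(Y)=\kappa_k(X)$
for all even $k$. If in addition $\alpha\neq 2$, then either $\kappa_k(Y)=\kappa_k(X)$ for all $k\geq 2$, or
$\kappa_k(Y)=\kappa_k(-X)$ for all $k\geq 2$.
\end{theorem}

A log-concave law has exponential tails and is therefore determined by its moments. Also, by Plancherel's
identity, the $2$-profile depends only on the modulus of the characteristic function. Hence
Theorem \ref{main} gives

\begin{corollary}
\label{coro}
Let $X$ have a log-concave density on $\mathbf{R}$, and let $Y$ have an arbitrary density on $\mathbf{R}$.
For $\alpha\in(0,\infty]$, $\alpha\neq 2$, the $\alpha$-profiles of $X$ and $Y$ are the same if and only if
$Y$ is distributed as $c+X$ or $c-X$ for some constant $c$. The $2$-profiles are the same if and only if
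$Y_1-Y_2$ is distributed as $X_1-X_2$.
\end{corollary}

The order 2 is a true exception. The sum and the difference of two independent standard exponential variables
have the same $2$-profile, although one is gamma and the other is Laplace. Nor can the moment assumption in
Theorem \ref{main} simply be dropped. If $X$ is stable with index $3/2$ and $\alpha\geq 1$, then for positive
weights $H_\alpha(\sum a_iX_i)=H_\alpha(X)+\frac23\log\sum a_i^{3/2}$. So a symmetric and a skewed stable law
of this index, suitably scaled, have the same $\alpha$-profile.

For random vectors the profile is unchanged by volume-preserving affine maps. One might expect this to be the
only ambiguity when all orders are known, but there are others. Identify $\mathbf{R}^6$ with the real
$2\times 3$ matrices, write $s_1\geq s_2\geq 0$ for the singular values, and let
$$K=\{s_1\leq 1\},\qquad K'=\{s_1+s_2\leq\sqrt2\}.$$
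These are balls of the operator norm and of the trace norm.

\begin{theorem}
\label{six}
Let $d\geq 6$, and let $X$ and $Y$ be uniform on $K\times[0,1]^{d-6}$ and $K'\times[0,1]^{d-6}$ respectively.
For all nonzero real $a_1,\ldots,a_n$, the densities of $\sum a_iX_i$ and $\sum a_iY_i$ are equimeasurable,
i.e., their superlevel sets at each height have equal volumes. In particular $X$ and $Y$ have the same
$\alpha$-profile for every $\alpha\in(0,\infty]$. However, the two convex bodies are not affinely equivalent.
\end{theorem}

That the $1$-profile recognizes a normal law follows from the equality case of the entropy power inequality.
The closest earlier question about general laws is the MMSE conjecture of Guo et al.\ (2011). It asserts that
the single curve $t\mapsto H_1(Z+tX)$, with $Z$ an independent standard normal variable, determines $X$ up to
translation and reflection. Ledoux (2016) and Mansanarez et al.\ (2023) proved special cases by expanding this
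curve in cumulants. They impose sign or nondegeneracy conditions on the cumulants, and they assume that both
laws have all moments. In general the conjecture is false (arXiv:2612.27963).

We borrow the idea of expanding in cumulants. The profile contains more information than the single curve,
because varying the weights isolates each monomial of the expansion. To prove Theorem \ref{main} we must show
that enough monomials have nonzero coefficients (Lemma \ref{coef}), and that the profile forces $Y$ to have
all moments (Lemmas \ref{tail}--\ref{moments}). Theorem \ref{six} is proved at the end, independently.

From now on $Z$ is standard normal, with density $\varphi$, and is independent of everything else. The letters
$C,c$ denote positive constants that may change from line to line. We often use the following case of
H\"older's inequality: for $0<\gamma<1$ and $w\geq 0$ on $\mathbf{R}$,
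\begin{equation}
\label{holder}
\int w^\gamma\leq C_\gamma\Big(\int(1+|x|^{1/\gamma})\,w\Big)^\gamma .
\end{equation}

Define scaled Hermite polynomials $e_j$ by
$$h_t(x)=\frac{\varphi(x-t)}{\varphi(x)}=e^{tx-t^2/2}=\sum_{j\geq 0}e_j(x)t^j.$$
Let $z_2,z_3,\ldots$ be indeterminates, with $z_k$ of {\it grade} $k$, and define $m_j$ and $u$ by
$$1+\sum_{j\geq 2}m_j\frac{t^j}{j!}=\exp\sum_{k\geq 2}z_k\frac{t^k}{k!},\qquad
u(x)=\sum_{j\geq 2}m_je_j(x).$$
Thus $m_j$ is a polynomial of grade $j$, which expresses the $j$th moment of a centered variable through its
cumulants. Consider the formal power series
\begin{align*}
\cE_\alpha&=\frac{1}{1-\alpha}\log E\{1+u(Z/\sqrt\alpha)\}^\alpha\qquad(\alpha\neq 1,\infty),\\
\cE_1&=z_2/2-E\big[\{1+u(Z)\}\log\{1+u(Z)\}\big],\\
\cE_\infty&=-\log\max_x e^{-x^2/2}\{1+u(x)\}=-u(0)+\tfrac12u(0)^2-\tfrac12u'(0)^2+\cdots.
\end{align*}
In the last line the maximum means the value at the formal critical point near $0$, and the omitted terms have
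degree at least three in the $z_k$. Let $\cE_{\alpha,j}$ be the part of $\cE_\alpha$ of grade $j$.

\begin{lemma}
\label{expand}
Given $\alpha\in(0,\infty]$ and an integer $q\geq 2$, there are $p$, $C$ and $\delta_0>0$ such that, whenever
$EW=0$ and $(E|W|^p)^{1/p}\leq\delta\leq\delta_0$,
$$\Big|H_\alpha(Z+W)-H_\alpha(Z)-\sum_{j=2}^q\cE_{\alpha,j}(\kappa_2(W),\ldots,\kappa_j(W))\Big|
\leq C\delta^{q+1/2}.$$
\end{lemma}
{\bf Proof.}
Let $f(x)=E\varphi(x-W)$, and let $p$ be an integer. By Taylor's formula, uniformly in $x$,
$$f=\varphi\,(1+v)+O(\delta^p),\qquad v=\sum_{2\leq j<p}m_je_j,\qquad m_j=EW^j=O(\delta^j).$$
For $\alpha=\infty$ take $p=q+1$. When the $m_j$ are small, $\varphi(1+v)$ is uniformly close to $\varphi$
together with two derivatives. It then has a unique maximizer, which is analytic in the $m_j$ by the implicit
function theorem. Expanding the logarithm of the maximum gives the claim.

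For $\alpha<\infty$ let $\gamma=\min(\alpha,1/2)$, $M=2(q+1)/\gamma$ and $p\geq 2M+q+1$, and define $T>0$ by
$e^{-T^2/2}=\delta^{2M}$. Then
$$P(|Z+W|>T)\leq P(|Z|>T-1)+P(|W|>1)=O(\delta^M).$$
By (\ref{holder}) and the Cauchy--Schwarz inequality,
$\int_{|x|>T}f^\gamma=O(\delta^{M\gamma/2})=O(\delta^{q+1})$. Since $f\leq 1$, both $f^\alpha$ and
$|f\log f|$ are at most $Cf^\gamma$, so the region $|x|>T$ is negligible.

On $|x|\leq T$ we have $f/\varphi=1+v+O(\delta^{q+1})$ and $|m_je_j|\leq C(\delta T)^j$. Expand $f^\alpha$, or
$f\log f$, in powers of $v$ and discard the terms of grade above $q$. The integrated error is
$O((\delta T)^{q+1})=O(\delta^{q+1/2})$. What remains are integrals of polynomials against $\varphi^\alpha$,
and extending them to $\mathbf{R}$ costs $O(\delta^{q+1})$. If $\alpha\neq 1$, we finish by expanding the
logarithm. \qed

\medskip
We say that a monomial {\it occurs} in a series if its coefficient is nonzero.

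\begin{lemma}
\label{coef}
(i) If $\alpha\neq 1$, then $z_k$ occurs in $\cE_\alpha$ for all even $k$.

(ii) If $\alpha\neq 1,2$, then $z_jz_k$ occurs in $\cE_\alpha$ for all odd $j,k\geq 3$.

(iii) In $\cE_1$ the only linear term is $z_2/2$, but $z_k^3$ occurs for all even $k$, and $z_jz_k^3$ occurs
for all odd $j,k$ with $3\leq j\leq k$.
\end{lemma}
{\bf Proof.}
Write $\partial_k=\partial/\partial z_k$, evaluate all derivatives at $z=0$, and use square brackets to
extract coefficients. The definition of $u$ gives
\begin{equation}
\label{du}
\partial_{k_1}\cdots\partial_{k_r}u=[t_1^{k_1}\cdots t_r^{k_r}]\,h_{t_1+\cdots+t_r}.
\end{equation}

Let $\alpha\neq 1$ and put $\beta=1/\alpha-1\neq 0$. For finite $\alpha$ we have
$Eh_t(Z/\sqrt\alpha)=e^{\beta t^2/2}$. Together with $h_{t_1}h_{t_2}=e^{t_1t_2}h_{t_1+t_2}$ this yields
\begin{align*}
\partial_k\cE_\alpha&=[t^k]\,\beta^{-1}e^{\beta t^2/2},\\
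\partial_j\partial_k\cE_\alpha
&=[t_1^jt_2^k]\,e^{\beta(t_1^2+t_2^2)/2}
\big\{\beta^{-1}e^{\beta t_1t_2}-\alpha e^{t_1t_2/\alpha}-\alpha\beta^{-1}\big\}\\
&=[t_1^jt_2^k]\,e^{\beta(t_1^2+t_2^2)/2}\sum_{i\geq 2}\{\beta^{i-1}-(1+\beta)^{i-1}\}\frac{(t_1t_2)^i}{i!}.
\end{align*}
The first and last expressions are also valid for $\alpha=\infty$, with $\beta=-1$, because
$h_t(0)=e^{-t^2/2}$ and $h_t'(0)=te^{-t^2/2}$. This proves (i).

For odd $j,k$, the indices $i$ that contribute are the odd ones with $3\leq i\leq\min(j,k)$. Each contributes
a positive multiple of
$$\beta^{(j+k)/2-i}\{\beta^{i-1}-(1+\beta)^{i-1}\}.$$
The sign of the first factor is the same for all odd $i$. The second has the sign of $|\beta|-|1+\beta|$,
which vanishes only when $\alpha=2$. This proves (ii).

For (iii), the statement about linear terms follows from $Eu(Z)=0$. If $\pi$ is a partition of
$\{1,\ldots,r\}$ and $t_B=\sum_{a\in B}t_a$, then $E\prod_{B\in\pi}h_{t_B}(Z)$ is the product of $e^{t_at_b}$
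over the pairs $a<b$ that $\pi$ separates. By (\ref{du}) and the chain rule,
$\partial_{k_1}\cdots\partial_{k_r}E\{1+u(Z)\}^\nu$ is therefore the coefficient of $t_1^{k_1}\cdots t_r^{k_r}$
in
$$\sum_\pi\nu(\nu-1)\cdots(\nu-|\pi|+1)\prod_{a<b\ \text{separated}}e^{t_at_b}
=\sum_\Gamma\chi_\Gamma(\nu)\prod_{ab\in\Gamma}(e^{t_at_b}-1).$$
Here $\Gamma$ runs over the simple graphs on $\{1,\ldots,r\}$ and $\chi_\Gamma$ is the chromatic polynomial.
To see the equality, write $e^{t_at_b}=1+(e^{t_at_b}-1)$, expand, and group the proper colorings of $\Gamma$
by their color classes. Differentiating at $\nu=1$ we get, for $r\geq 2$,
\begin{equation}
\label{graphs}
\partial_{k_1}\cdots\partial_{k_r}\cE_1
=-[t_1^{k_1}\cdots t_r^{k_r}]\sum_\Gamma\chi_\Gamma'(1)\prod_{ab\in\Gamma}(e^{t_at_b}-1).
\end{equation}
Each product has nonnegative coefficients, and graphs with an isolated vertex contribute nothing.

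For $r=3$, $\chi_\Gamma'(1)$ is $0$ for a path and $-1$ for the triangle. Hence
$\partial_k^3\cE_1=\{(k/2)!\}^{-3}$ for even $k$. For $r=4$, $\chi_\Gamma'(1)$ is $0$ for two disjoint edges,
for the trees, and for a triangle with a pendant edge. It is $1$ for the $4$-cycle with or without one chord,
and $2$ for the complete graph. So there is no cancellation in (\ref{graphs}). If $3\leq j\leq k$ are odd,
the complete graph contributes the term
$$(t_1t_4)\,(t_1t_2\cdot t_1t_3)^{(j-1)/2}\,(t_4t_2\cdot t_4t_3)^{(k-1)/2}\,(t_2t_3)^{1+(k-j)/2}
=t_1^jt_2^kt_3^kt_4^k.$$
Thus $\partial_j\partial_k^3\cE_1<0$. \qed

\medskip
Lemma \ref{expand} cannot yet be applied to $Y$, about whose tails we know nothing. We compare $Y$ instead
with a bounded variable $R$ that has the same first few moments. Such an $R$ exists whenever these moments are
finite, because the mean of an integrable random vector lies in the convex hull of its values.

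\begin{lemma}
\label{tail}
Let $EY=0$ and $E|Y|^s<\infty$ for a real $s\geq 2$. Let $R$ be bounded, with $ER^j=EY^j$ for all positive
integers $j\leq s$. Denote by $f_N$ and $g_N$ the densities of $Z+\eps\sum_{i=1}^NY_i$ and
$Z+\eps\sum_{i=1}^NR_i$, and put $\lambda=\log(1/\eps)$ and $\tau=P(\eps|Y|>\lambda)$. The following hold for
small $\eps>0$, with constants independent of $\eps$ and $N$.

(a) $\int(1+|x|^s)|f_N-g_N|\leq CN\eps^s$ for $N\leq 1/\eps$.

(b) If $\alpha<1$, then $\tau^\alpha\leq C\{G_\alpha(f_1)-G_\alpha(g_1)\}_++C(\eps\lambda)^s$.

(c) $\tau\leq C|H_1(f_1)-H_1(g_1)|+C\eps^{s+1}$.

(d) If $1<\alpha\leq\infty$, $b=(1-1/\alpha)/2$ and $\theta=\min(1,\alpha-1)$, then for some $c_\alpha>0$,
$$G_\alpha(f_1)-G_\alpha(g_1)=c_\alpha\big(Ee^{-b\eps^2Y^2}-Ee^{-b\eps^2R^2}\big)+O(\eps^{s+\theta}).$$
\end{lemma}
{\bf Proof.}
Write $f=f_1$, $g=g_1$ and $r_y(x)=\varphi(x-y)-\varphi(x)\sum_{j\leq s}e_j(x)y^j$. Then
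$f-g=Er_{\eps Y}-Er_{\eps R}$. Using Taylor's formula for $|y|\leq 1$, and bounding each term separately for
$|y|>1$, we get
\begin{equation}
\label{rem}
\int(1+|x|^s)|r_y|+\sup_x|r_y'|\leq C|y|^s.
\end{equation}

(a) The case $N=1$ follows from (\ref{rem}). In general, replace the $Y_i$ by the $R_i$ one at a time. This
writes $f_N-g_N$ as a sum of $N$ convolutions of $f-g$ with laws whose absolute moments of order $s$ are at
most $C(N\eps)^s\leq C$.

(b) For $|x|\leq\lambda$ we have $|r_y(x)|\leq C|\lambda y|^s\varphi(x)$ when $|\lambda y|\leq 1$, by Taylor's
formula. The lower bound $r_y(x)\geq-C|\lambda y|^s\varphi(x)$ holds for all $y$, since $\varphi(x-y)\geq 0$.
Also $\varphi\leq 2g$ on this interval. Hence $f\geq\{1-C(\eps\lambda)^s\}g$ there, and as $g$ has Gaussian
tails,
$$\int_{|x|\leq\lambda}f^\alpha\geq G_\alpha(g)-C(\eps\lambda)^s.$$
If $\tau>0$, Jensen's inequality gives
$f(x)^\alpha\geq\tau^\alpha E[\varphi(x-\eps Y)^\alpha\mid\eps|Y|>\lambda]$, and so
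$\int_{|x|>\lambda}f^\alpha\geq\tau^\alpha G_\alpha(Z)/2$. Adding the two bounds gives (b).

(c) The second moments of $f$ and $g$ agree, so $\int(f-g)\log\varphi=0$. Moreover
$|\log(g/\varphi)|\leq C\eps(1+|x|)$, because $R$ is bounded. By (a),
$$H_1(g)-H_1(f)=\int f\log\frac fg+\int(f-g)\log\frac g\varphi=\int f\log\frac fg+O(\eps^{s+1}).$$
The function $f\log(f/g)-f+g$ is nonnegative and is at least $f-(e-1)g$. Therefore
$$\frac\tau2\leq\int_{|x|>\lambda}f\leq\int f\log\frac fg+(e-1)\int_{|x|>\lambda}g.$$
The last integral is smaller than any power of $\eps$.

(d) Both $f$ and $g$ are uniformly within $O(\eps^2)$ of $\varphi$. For finite $\alpha$, the mean value
theorem and (a) give
$$G_\alpha(f)-G_\alpha(g)=\alpha\int\varphi^{\alpha-1}(f-g)+O(\eps^{s+\theta}),$$
and $\int\varphi(x)^{\alpha-1}\varphi(x-y)\,{\rm d}x$ is a positive multiple of $e^{-by^2}$. For
$\alpha=\infty$, the difference $\max f-\max g$ lies between the values of $f-g$ at a maximizer of $g$ and at
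a maximizer of $f$. These points are $O(\eps)$, so by (\ref{rem}) the difference is
$f(0)-g(0)+O(\eps^{s+1})$. \qed

\medskip
The next lemma produces a normal summand from many small weights. We use three forms of the central limit
theorem. Let $p_m$ be the density of the standardized sum of $m$ i.i.d.\ variables that have a density and a
finite variance. Then $\int|p_m-\varphi|\to 0$ (Prokhorov 1952). If some $p_m$ is bounded, then
$p_m\to\varphi$ uniformly (Gnedenko's theorem; see Petrov 1975, Chapter VII). If $H_1(p_1)$ is finite, then
$\int p_m\log(p_m/\varphi)\to 0$ (Barron 1986).

\begin{lemma}
\label{normal}
Let $X$ and $Y$ be as in Theorem \ref{main}, with all moments of $X$ finite. Then $E|Y|^s<\infty$ for
$s=\max(2,1/\alpha)$, the variances of $X$ and $Y$ are equal, and for all $n$ and all $a_i>0$,
\begin{equation}
\label{withZ}
H_\alpha\Big(Z+\sum_{i=1}^na_iX_i\Big)=H_\alpha\Big(Z+\sum_{i=1}^na_iY_i\Big).
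\end{equation}
\end{lemma}
{\bf Proof.}
We first show that $Y$ has a finite variance. Let $f$ be its density and let
$A=\{y:|y|\leq L,\ f(y)\leq L\}$, with $L$ so large that $P(Y\in A)\geq 2/3$. Let $v_L$ be the variance of $Y$
given $Y\in A$. The probability $\eta$ that fewer than $m$ of $Y_1,\ldots,Y_{2m}$ fall in $A$ is exponentially
small in $m$. Conditioning on which of them do, we can write the density of $Y_1+\cdots+Y_{2m+1}$ as
$F=(1-\eta)g+\eta\,f*\mu$. Here $\mu$ is a probability measure, $g$ is a density, and by Gnedenko's theorem
$$g\leq M=(1+o(1))(2\pi mv_L)^{-1/2}.$$
According as $\alpha<1$, $\alpha=1$ or $\alpha>1$, we use
\begin{gather*}
\int F^\alpha\geq(1-\eta)^\alpha M^{\alpha-1},\qquad
\int F\log\frac FM\leq\eta\int f\log_+\frac fM,\\
\|F\|_\alpha\leq M^{1-1/\alpha}+\eta\|f\|_\alpha.
\end{gather*}
The second bound follows from the convexity of $t\log_+(t/M)$. Since $H_\alpha(Y)$ is finite, in each case
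$H_\alpha(F)\geq-\log M-o(1)$.

On the other hand, the standardized sums of the $X_i$ have bounded moments of every order. By (\ref{holder}),
and because $H_\alpha$ decreases in $\alpha$, we get $H_\alpha(X_1+\cdots+X_{2m+1})\leq\frac12\log m+C$. So
(\ref{profile}) bounds $v_L$ independently of $L$, and $EY^2<\infty$.

We may now assume that $EX=EY=0$ and $EY^2=1$. Put $\sigma^2=EX^2$. Let $p_m$ be the density of
$m^{-1/2}(Y_1+\cdots+Y_m)$, and let $\mu$ be the law of $\sum a_iY_i$, the empty sum being allowed. Put
$F_m=p_m*\mu$ and $F=\varphi*\mu$, so that $F_m\to F$ in $L^1$. We claim that
\begin{equation}
\label{limit}
H_\alpha(F_m)\to H_\alpha(F),
\end{equation}
provided, when $\alpha<1$, that $Y$ has a finite absolute moment of some order $r>1/\alpha$.

If $\alpha>1$, then some $p_m$ is bounded by Young's inequality, so $F_m\to F$ uniformly as well, and
(\ref{limit}) follows. If $\alpha=1$, then $\int F_m\log(F_m/F)\to 0$ by Barron's theorem and the convexity of
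relative entropy. Also $\int F_m\log F\to\int F\log F$, because $0\leq-\log F\leq C(1+x^2)$ and the second
moments of $F_m$ and $F$ agree. If $\alpha<1$, then the absolute moments of order $r$ of $F_m$ are bounded, by
Rosenthal's inequality when $r>2$. Hence $\int(1+|x|^{1/\alpha})|F_m-F|\to 0$, and (\ref{holder}) gives
$\int|F_m-F|^\alpha\to 0$. This proves the claim.

The same argument applies to $X$, with $\sigma Z$ in place of $Z$. Passing to the limit in (\ref{profile}), we
obtain $\sigma=1$ from the empty sum, and then (\ref{withZ}).

It remains to verify the proviso when $\alpha<1$. Here we may use (\ref{limit}) only for $X$. Let $\mu$ be the
law of $\eps Y$ and let $w_m=(p_m-\varphi)_+$, so that $\int w_m\to 0$. For a bounded interval $I$, as
$m\to\infty$,
\begin{align*}
\int(p_m*\mu)^\alpha&\geq\int_I(p_m*\mu)^\alpha+\int_{I^c}(w_m*\mu)^\alpha\\
&=\int_I(\varphi*\mu)^\alpha+\int(w_m*\mu)^\alpha+o(1).
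\end{align*}
By concavity and subadditivity,
$\int(w_m*\mu)^\alpha\geq\int w_m^\alpha\geq\int p_m^\alpha-\int\varphi^\alpha$. Now apply (\ref{profile}) to
$p_m*\mu$ and to $p_m$, let $m\to\infty$, and let $I$ increase to $\mathbf{R}$. We obtain
$$G_\alpha(Z+\eps Y)-G_\alpha(Z)\leq G_\alpha(\sigma Z+\eps X)-G_\alpha(\sigma Z)=O(\eps^2),$$
the last step by Lemma \ref{expand}. Since $G_\alpha(g_1)\geq G_\alpha(Z)$, Lemma \ref{tail}(b) with $s=2$
gives $\tau=O((\eps\lambda)^{2/\alpha})$. Hence $E|Y|^r<\infty$ for all $r<2/\alpha$. \qed

\medskip
We can now raise the order of the moments step by step. For $\alpha\leq 1$ the idea is to vary the number $N$
of summands. The tail of $Y$ changes the entropy by an amount that grows at most like $N^\alpha$, whereas each
term of the expansion that could imitate this change grows faster.

\begin{lemma}
\label{moments}
Under the assumptions of Lemma \ref{normal}, all moments of $Y$ are finite.
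\end{lemma}
{\bf Proof.}
Center $X$ and $Y$. Suppose that $E|Y|^s<\infty$ with $s\geq\max(2,1/\alpha)$, and use the notation of
Lemma \ref{tail}. We show that $\tau=O(\eps^{s+\theta})$, where $\theta>0$ stays bounded away from zero for
bounded $s$. This makes all moments of order below $s+\theta$ finite, and the lemma follows by iteration.

Let $\alpha>1$. By (\ref{withZ}) and Lemma \ref{expand}, $G_\alpha(f_1)=G_\alpha(Z+\eps X)$ and
$G_\alpha(g_1)$ have asymptotic expansions to all orders in $\eps$. Only even powers appear, since $Z$ is
symmetric. By Lemma \ref{tail}(d), there is a polynomial $Q$ with $Ee^{-tY^2}=Q(t)+O(t^{(s+\theta)/2})$ as
$t\downarrow 0$. A finite difference of order $k>\deg Q$ annihilates $Q$, so
$$E(1-e^{-tY^2})^k=\sum_{i=0}^k(-1)^i\binom ki Ee^{-itY^2}=O(t^{(s+\theta)/2}).$$
Taking $t=\eps^2$ gives $\tau\leq P(\eps|Y|>1)=O(\eps^{s+\theta})$.

Let $\alpha\leq 1$, and put $D_N=H_\alpha(f_N)-H_\alpha(g_N)$. For $N\leq 1/\eps$, Lemma \ref{tail}(a) implies
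\begin{equation}
\label{upper}
|D_N|\leq C\lambda\,(N\eps^s)^\alpha.
\end{equation}
Indeed, let $w=|f_N-g_N|$. For $\alpha<1$ apply (\ref{holder}) to $w$, noting that
$|f_N^\alpha-g_N^\alpha|\leq w^\alpha$ and that $G_\alpha(f_N),G_\alpha(g_N)\geq G_\alpha(Z)$. For $\alpha=1$,
both densities are below $1/2$, and therefore
$$|f_N\log f_N-g_N\log g_N|\leq w\log(1/w)\leq(x^2+s\lambda)w+\eps^se^{-x^2}.$$

Next, by (\ref{withZ}) and Lemma \ref{expand} with $\delta=CN\eps$, for each $q$ we have, as $N\eps\to 0$,
\begin{equation}
\label{poly}
D_N=\sum_{j=2}^qc_j(N)\eps^j+O\big((N\eps)^{q+1/2}\big),
\end{equation}
where $c_j(N)=\cE_{\alpha,j}(N\kappa(X))-\cE_{\alpha,j}(N\kappa(R))$ and $\kappa=(\kappa_2,\kappa_3,\ldots)$.
The polynomials $c_j$ have no constant term. When $\alpha=1$ they have no linear term either, by
Lemma \ref{coef}(iii) and $\kappa_2(X)=\kappa_2(R)$. So a nonzero $c_j$ has degree at least $\alpha+\eta$,
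where $\eta=1-\alpha$ if $\alpha<1$ and $\eta=1$ if $\alpha=1$.

Put $\theta=\eta/(2s+2)$. Suppose that $c_j$ is the first nonzero polynomial and that $j\leq s+1$. Take
$N=\lceil\eps^{-1/(2j)}\rceil$ and $q=j$. The error in (\ref{poly}) is then $o(N\eps^j)$, so
$|D_N|\geq cN^{\alpha+\eta}\eps^j$ for small $\eps$. Comparison with (\ref{upper}) gives
$$j\geq\alpha s+\frac{\eta}{2j}\geq\alpha s+\theta.$$
Whether or not such a $j$ exists, (\ref{poly}) with $N=1$ now shows that $D_1=O(\eps^{\alpha s+\theta})$. By
Lemma \ref{tail}(b) or (c), $\tau^\alpha=O(\eps^{\alpha s+\theta})$, and hence $\tau=O(\eps^{s+\theta})$. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{main}.}
Center $X$ and $Y$. By Lemma \ref{moments} we may apply Lemma \ref{expand} to both sides of (\ref{withZ}),
with weights $\eps a_i$. The $k$th cumulant of $\sum a_iX_i$ is $A_k\kappa_k(X)$, where $A_k=\sum a_i^k$.
Comparing the coefficients of $\eps^j$ gives
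$$\cE_{\alpha,j}\big(A_2\kappa_2(X),\ldots,A_j\kappa_j(X)\big)
=\cE_{\alpha,j}\big(A_2\kappa_2(Y),\ldots,A_j\kappa_j(Y)\big).$$
For $n=j$, the Jacobian of $(a_1,\ldots,a_j)\mapsto(A_1,\ldots,A_j)$ is $j!$ times a Vandermonde determinant.
So the identity holds on an open set of $(A_2,\ldots,A_j)$, and hence coefficient by coefficient. In other
words, every monomial that occurs in $\cE_\alpha$ takes the same value at $\kappa(X)$ and at $\kappa(Y)$.

By Lemma \ref{coef}, $z_k$ or $z_k^3$ occurs for each even $k$, so the even cumulants agree. If
$\alpha\neq 2$, then $z_jz_k$ or $z_jz_k^3$ occurs for all odd $3\leq j\leq k$. The case $j=k$ shows that the
odd cumulants agree up to sign. The case $j<k$ shows that the sign is the same for all those that do not
vanish. \qed

\medskip
We turn to Theorem \ref{six}. Call a function on the $2\times 3$ matrices {\it invariant} if it depends only
on the singular values, i.e., if it is unchanged by the action of $O(2)\times O(3)$. Write
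$(s_1,s_2)=(\rho\cos\omega,\rho\sin\omega)$ with $0\leq\omega\leq\pi/4$, and for invariant $f$ define
$$f^\dagger(\rho,\omega)=f(\rho,\pi/4-\omega).$$
This operation commutes with pointwise products and with dilations. Since
$\rho\cos(\pi/4-\omega)=(s_1+s_2)/\sqrt2$, it takes the indicator of $K$ to that of $K'$.

\begin{lemma}
\label{dagger}
If $f$ is invariant and integrable, then $f$ and $f^\dagger$ are equimeasurable, and the Fourier transform
$\hat f(\xi)=\int e^{i\langle\xi,x\rangle}f(x)\,{\rm d}x$ satisfies $\widehat{f^\dagger}=(\hat f)^\dagger$.
\end{lemma}
{\bf Proof.}
By the usual Jacobian formula, the singular values carry Lebesgue measure to a constant multiple of
$$s_1s_2(s_1^2-s_2^2)\,{\rm d}s_1{\rm d}s_2=\tfrac14\rho^5\sin4\omega\,{\rm d}\rho\,{\rm d}\omega.$$
This is preserved by $\omega\mapsto\pi/4-\omega$, which proves equimeasurability.

Let $x_1,x_2\in\mathbf{R}^3$ be the rows of the matrix $x$, and put
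\begin{gather*}
r=|x_1|^2+|x_2|^2=\rho^2,\qquad D=|x_1|^2|x_2|^2-(x_1\cdot x_2)^2=s_1^2s_2^2,\\
w=r^2-8D=\rho^4\cos4\omega.
\end{gather*}
An invariant polynomial restricts on diagonal matrices to a symmetric polynomial in $s_1^2,s_2^2$. It
therefore has the form $P(r,w)$, and $\dagger$ sends it to $P(r,-w)$. From
$\nabla_{x_1}D=2|x_2|^2x_1-2(x_1\cdot x_2)x_2$ and the corresponding formula for $x_2$, we find
$|\nabla D|^2=4rD$ and $\Delta D=4r$. Also $|\nabla r|^2=4r$, $\Delta r=12$ and $\nabla r\cdot\nabla D=8D$.
Hence $\Delta w=0$, $|\nabla w|^2=16r^3$ and $\nabla r\cdot\nabla w=8w$, so that
$$\Delta P=4rP_{rr}+16wP_{rw}+16r^3P_{ww}+12P_r.$$
This operator commutes with $w\mapsto-w$.

Let $\varphi_6$ be the standard normal density on $\mathbf{R}^6$. The Fourier transform of $P\varphi_6$ is
$(e^{\Delta/2}P)(i\xi)\,e^{-|\xi|^2/2}$, and the substitution $\xi\mapsto i\xi$ sends $(r,w)$ to $(-r,w)$.
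Thus the second assertion holds for $f=P\varphi_6$. Polynomials times $\varphi_6$ are dense in $L^1$.
Averaging over $O(2)\times O(3)$ shows that the invariant ones are dense among the invariant functions in
$L^1$. As $\dagger$ preserves both the $L^1$ norm and the supremum norm, the general case follows. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{six}.}
Let $d=6$, and let $f$ be the density of $X$. By Lemma \ref{dagger}, $K$ and $K'$ have equal volumes, so $Y$
has density $f^\dagger$. The density $F$ of $\sum a_iX_i$ is invariant, and the characteristic function of
$\sum a_iY_i$ is
$$\prod_i(\hat f)^\dagger(a_i\xi)=(\hat F)^\dagger(\xi)=\widehat{F^\dagger}(\xi).$$
So $\sum a_iY_i$ has density $F^\dagger$, which is equimeasurable with $F$. For $d>6$ both densities are
multiplied by the same function of the remaining coordinates, and they remain equimeasurable.

The extreme points of $K$ are the matrices with orthonormal rows. They form a copy of $SO(3)$, whose
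fundamental group has order two. The extreme points of $K'$ are the matrices $\sqrt2\,uv^\top$ with $u\in S^1$
and $v\in S^2$. They form a connected space doubly covered by $S^1\times S^2$, so its fundamental group is
infinite. Taking the product with a cube replaces each of these sets by $2^{d-6}$ disjoint copies. The two
sets of extreme points are thus not homeomorphic, and the bodies are not affinely equivalent. \qed

\medskip
{\bf Remark}
Expansions like that of Lemma \ref{expand} are well known. For $\alpha=1$ see Guo et al.\ (2011) and Ledoux
(2016). Versions for equally weighted sums are due to Bobkov et al.\ (2013) for $\alpha=1$ and to Bobkov and
Marsiglietti (2019) for $\alpha>1$. The latter authors computed the coefficients in Lemma \ref{coef}(i) for
$1<\alpha<\infty$, as well as the coefficient of $z_3^2$, in which the factor $2-\alpha$ already appears.
Mansanarez et al.\ (2023) found several families of coefficients of $\cE_1$ by recursion; formula
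(\ref{graphs}) gives all the nonlinear ones.

The quartic $w$ defines one of the isoparametric families of Cartan (1940). Lemma \ref{dagger} is an instance
of the known principle that the invariant Fourier transform on a flat symmetric space depends only on the Weyl
group and the root multiplicities (see de Jeu 2006). Here the root system is $B_2$, with all multiplicities
equal to one, and $\dagger$ exchanges the directions of its long and short roots.

We do not know whether a pair as in Theorem \ref{six} exists for $2\leq d\leq 5$. Nor do we know whether the
conclusion of Theorem \ref{main} for $\alpha\neq 2$ can be strengthened from cumulants to laws when $X$ is not
determined by its moments.

\begin{thebibliography}{99}
\bibitem{} Barron, A. R. (1986). Entropy and the central limit theorem. {\it Ann. Probab.} {\bf 14}, 336--342.

\bibitem{} Bobkov, S. G., Chistyakov, G. P. and G\"otze, F. (2013). Rate of convergence and Edgeworth-type
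expansion in the entropic central limit theorem. {\it Ann. Probab.} {\bf 41}, 2479--2512.

\bibitem{} Bobkov, S. G. and Marsiglietti, A. (2019). Asymptotic behavior of R\'enyi entropy in the central
limit theorem. In {\it High Dimensional Probability VIII}, Birkh\"auser. Extended version: arXiv:1802.10212.

\bibitem{} Cartan, \'E. (1940). Sur des familles d'hypersurfaces isoparam\'etriques des espaces sph\'eriques
\`a 5 et \`a 9 dimensions. {\it Rev. Univ. Nac. Tucum\'an} A {\bf 1}, 5--22.

\bibitem{} de Jeu, M. (2006). Paley--Wiener theorems for the Dunkl transform. {\it Trans. Amer. Math. Soc.}
{\bf 358}, 4225--4250.

\bibitem{} Guo, D., Wu, Y., Shamai, S. and Verd\'u, S. (2011). Estimation in Gaussian noise: properties of the
minimum mean-square error. {\it IEEE Trans. Inform. Theory} {\bf 57}, 2371--2385.

\bibitem{} Karlin, S. and Rinott, Y. (1981). Entropy inequalities for classes of probability distributions I.
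The univariate case. {\it Adv. Appl. Probab.} {\bf 13}, 93--112.

\bibitem{} Ledoux, M. (2016). Heat flow derivatives and minimum mean-square error in Gaussian noise.
{\it IEEE Trans. Inform. Theory} {\bf 62}, 3401--3409.

\bibitem{} Mansanarez, P., Poly, G. and Swan, Y. (2023). Derivatives of entropy and the MMSE conjecture.
arXiv:2311.04831.

\bibitem{} Petrov, V. V. (1975). {\it Sums of Independent Random Variables}. Springer.

\bibitem{} Prokhorov, Yu. V. (1952). A local theorem for densities. {\it Dokl. Akad. Nauk SSSR} {\bf 83},
797--800.

\bibitem{} Yu, Y. (2008). On an inequality of Karlin and Rinott concerning weighted sums of i.i.d.\ random
variables. {\it Adv. Appl. Probab.} {\bf 40}, 1223--1226. arXiv:0909.4126.

\bibitem{} A counterexample to the MMSE conjecture (2026). Preprint, arXiv:2612.27963.
\end{thebibliography}

\end{document}
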